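# Cost-Sensitive Bayes Rules Have No Finite-Dimensional Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian classes with a common covariance and equal misclassification costs, the Bayes rule is linear. We determine what happens under a general cost matrix. If the cost of an error depends only on the true class, the Bayes rule is still a linear least-angle rule. For every other cost matrix, already with three classes in the plane, no fixed number of features and no fixed semialgebraic decision rule can reproduce the Bayes rules. This holds even if the features are arbitrary functions, chosen anew for each finite set of inputs. The proof rests on a rigidity theorem: features from which all halfplanes can be decoded must depend algebraically on the coordinates of the plane. It follows that some graph classes defined with the exponential function are not semialgebraic in any dimension.

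## 1 Introduction

Misclassification costs can enter a classifier through weights on the examples (Zadrozny et al., 2003), through the decision applied to estimated probabilities (Elkan, 2001), or through the loss (Lee et al., 2004). With two classes, costs only move a threshold. With more classes, they cannot in general be absorbed into class weights (Zhou and Liu, 2010).

Yang et al. (2020) addressed this difficulty with angle-based losses that are Fisher consistent for general cost matrices. Fisher consistency concerns minimization over all functions. It leaves open whether a model of fixed size can contain the cost-sensitive Bayes rule. The natural test case is a Gaussian mixture, as in their second simulation. Linear features suffice there for equal costs, so one may hope that finitely many well-chosen features suffice for unequal costs.

Lower bounds against arbitrary features have mostly been studied for a single linear threshold, under the name of sign-rank (Forster, 2002). Bun et al. (2019) and Bun and Juvekar (2026) proved that intersecting two halfspaces can greatly increase the sign-rank. Their examples become easy once two thresholds may be combined. Ruling out every fixed combination of thresholds means proving that a relation is not semialgebraic under any embedding. The usual invariants do not help here. Relations defined with exponentials have finite VC dimension and large monochromatic rectangles (Basu, 2010), just as semialgebraic relations do (Alon et al., 2005). For such relations, the classical sign-rank methods cannot even exclude a single threshold (Hatami et al., 2022).

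This paper answers the question for every cost matrix. The Gaussian Bayes rules have a finite-dimensional representation if and only if the cost of an error depends only on the true class. The negative half covers least-angle rules, trees and ReLU networks of any fixed size, applied to any fixed number of arbitrary features. To our knowledge, it is also the first separation of semialgebraic graph classes from those definable in an o-minimal structure.

Section 2 reviews the setting. Section 3 states the rigidity theorem and derives the classification of cost matrices. Section 4 studies measurable functions that satisfy linear relations along lines. Section 5 passes from finite sets of inputs to measurable limits and proves the rigidity theorem. Section 6 concludes.

## 2 Review of Cost-Sensitive Classification and Feature Representations

### 2.1 Cost-Sensitive Classification

There are $K\ge3$ classes. Predicting $k$ when the true class is $j$ costs $C_{j,k}$, where $C_{j,j}=0$ and $C_{j,k}>0$ for $j\ne k$. The Bayes rule selects a class $k$ minimizing $\sum_jC_{j,k}P_j(x)$.

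In the Gaussian model, class $j$ has distribution $N(\mu_j,I)$ on $\mathbb R^d$ and a positive prior. Thus
$$P_j(x)\propto c_j e^{\mu_j\cdot x},\tag{1}$$
where $\mu_j\in\mathbb R^d$ and $c_j>0$ are arbitrary. This is also the multinomial logistic model.

### 2.2 Feature Representations

The least-angle rule predicts $\arg\max_k\langle f(x),w_k\rangle$, where $w_1,\dots,w_K$ are the vertices of a centered regular simplex. Typically $f$ is linear in a feature vector $\phi(x)\in\mathbb R^p$.

We allow much more. A *head* is a finite-valued map $H$ on $\mathbb R^p\times\mathbb R^q$ whose level sets are semialgebraic, that is, finite Boolean combinations of polynomial inequalities. Its second argument holds the fitted parameters.

**Definition 1.** A family of decision rules is *representable with $p$ features* if there is one head $H$ with the following property. For every finite set $\mathcal X$ of inputs and every finite subfamily, there are a map $\phi:\mathcal X\to\mathbb R^p$ and a parameter $w$ for each rule in the subfamily, such that $H(\phi(x),w)$ is that rule's decision at every $x\in\mathcal X$ where it has no tie.

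No regularity or boundedness is required of $\phi$. Hence a transcendental decision boundary is not in itself an obstruction. For instance, all the regions $c_1e^{x_1}+c_2e^{x_2}<1$ are halfplanes in two features.

## 3 Representability of Cost-Sensitive Bayes Rules

### 3.1 A Rigidity Theorem

For a point $x=(u,s)$ and a line with parameters $y=(\theta,t)$, put
$$z(x,y)=s+t-u\theta .$$
The line is $\{x:z(x,y)=0\}$, and $\operatorname{sgn}z(\cdot,y)$ is its halfplane rule.

**Theorem 1.** *Let $O\subset\mathbb R^2$ be an open disc. Let $\Theta_1,\dots,\Theta_N$ be real-analytic diffeomorphisms from $O$ into $\mathbb R^2$ whose $2N$ coordinate functions are algebraically independent over $\mathbb R$. For each $i$, let $\mathcal L_i$ be an open set of lines that cover $\Theta_i(O)$. If the rules*
$$x\mapsto\operatorname{sgn}z(\Theta_i(x),y),\qquad i\le N,\quad y\in\mathcal L_i,$$
*are representable with $p$ features, then $p\ge N$.*

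The bound does not depend on the size of the head, and $2N$ features clearly suffice. The proof occupies Sections 4 and 5.

### 3.2 Classification of Cost Matrices

**Theorem 2.** *Let $d\ge2$, and consider the Bayes rules of all models (1) for a fixed cost matrix $C$.*

1. *If every row of $C$ is constant off the diagonal, each of them is a least-angle rule with affine $f$.*
2. *Otherwise, they are not representable with any finite number of features.*

**Proof.** Suppose that $C_{j,k}=\gamma_j$ for all $k\ne j$. The Bayes rule then maximizes the affine function $g_k(x)=\log(\gamma_kc_k)+\mu_k\cdot x$. This is the least-angle rule for $f=\sum_kg_kw_k$.

For the second part, consider the cones
$$\mathcal C_k=\{\pi\in\mathbb R_{\ge0}^K:(C_{\cdot,k}-C_{\cdot,l})\cdot\pi\le0\text{ for all }l\}.$$
Each has nonempty interior. Call a facet a *wall* if it is not contained in a coordinate hyperplane. Exactly two classes are optimal at a generic point of a wall. Otherwise three columns would be collinear, and the middle one could not have a zero on the diagonal.

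Suppose that the normal of every wall, between classes $k$ and $l$ say, is supported on $\{k,l\}$. Then every $m\ne k$ shares a wall with $k$. If not, the unit vector $e_m$ would satisfy all wall inequalities of $\mathcal C_k$, although $e_m\notin\mathcal C_k$. Hence $C_{j,k}=C_{j,m}$ whenever $j\notin\{k,m\}$, which is the first case.

So some wall has a normal $\nu$ with at least three nonzero entries. Two of them have the same sign, say $\nu_1$ and $\nu_2$. Let $\pi^*$ be a generic point of this wall, and put $\nu_0=\sum_{j\ge3}\nu_j\pi_j^*=-\nu_1\pi_1^*-\nu_2\pi_2^*\ne0$.

Take $\mu_1=\lambda e_1$ and $\mu_2=\lambda e_2$ with $\lambda\in[1,2]$. For $j\ge3$, take $\mu_j=0$ and $c_j=\pi_j^*$. If $x$ is near $0$ and $(c_1,c_2)$ is near $(\pi_1^*,\pi_2^*)$, the Bayes decision is determined by the sign of
$$\nu_1c_1e^{\lambda x_1}+\nu_2c_2e^{\lambda x_2}+\nu_0 .$$
These are halfplane rules in the coordinates $\Theta_\lambda(x)=(e^{\lambda x_1},e^{\lambda x_2})$. Their lines form an open set that covers a neighborhood of $(1,1)$.

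Choose $\lambda_1,\dots,\lambda_N$ linearly independent over $\mathbb Q$. Distinct monomials in the $2N$ coordinate functions are then distinct exponentials, so these functions are algebraically independent. Theorem 1 gives $p\ge N$ for every $N$. ∎

#### 3.2.1 Standard Cost Matrices

The cost matrix in the first simulation of Yang et al. (2020) falls under part 1. The matrix in their second simulation falls under part 2, as do their linear costs $|j-k|$ and their partitioned-linear costs.

In these three cases, every fixed model size fails. There is a finite set of inputs on which, whatever features are chosen, some model (1) has an excess cost bounded away from zero. No choice of loss can remove it.

#### 3.2.2 Sigmoid Networks

Theorem 1 also applies to $\Theta_\lambda(x)=(\sigma(\lambda x_1),\sigma(\lambda x_2))$, where $\sigma$ is the logistic function. Therefore classifiers with two inputs and two hidden sigmoid units cannot be simulated exactly by ReLU networks of bounded size on any bounded number of features.

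#### 3.2.3 Semialgebraic Graphs

The finite bipartite graphs induced by the relation $c_1e^{\lambda x_1}+c_2e^{\lambda x_2}<1$, between points $x$ and triples $(c_1,c_2,\lambda)$, are not semialgebraic of bounded complexity. The proof uses only bounded ranges of the variables. By Tarski's transfer principle, neither $\mathbb R_{\exp}$ nor $\mathbb R_{\rm an}$ is trace definable in a real closed field, in the sense of Walsberg (2021).

## 4 Linear Relations Along Lines

A *flag* is a pair $(x,y)$ with $z(x,y)=0$. Flags carry the measure $du\,ds\,d\theta=du\,d\theta\,dt$, and lengths on a line are measured in $u$. Points and lines play symmetric roles. We write $Q=[-\frac12,\frac12)^2$, and $c$ denotes a constant that may change.

We use two elementary facts. First, the map $(\lambda,\theta)\mapsto x+\lambda(1,\theta)$ has Jacobian $|\lambda|$. Thus two random points on a random line have an absolutely continuous joint law.

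Second, for any flag $(x_0,y_0)$, the change of coordinates
$$x\mapsto(u_0+\rho u,\ s_0+\rho\theta_0u+\rho^2s),\qquad y\mapsto(\theta_0+\rho\theta,\ t_0+\rho u_0\theta+\rho^2t)\tag{2}$$
multiplies $z$ by $\rho^2$. By continuity of translation in $L^1$, such a change makes any set of flags of positive measure fill nearly all of a prescribed bounded set of flags.

Subspaces of $\mathbb F^D$ are called orthogonal with respect to the standard bilinear pairing.

### 4.1 Countably Many Values

**Lemma 1.** *For every $D$ and $\alpha>0$ there is $\eta>0$ with the following property. Let $L(x)$ and $L'(y)$ be countably valued measurable families of subspaces of $\mathbb F^D$, over any field, defined on subsets of $Q$. If they are orthogonal on flags of measure at least $\alpha$, they are orthogonal on pairs $(x,y)$ of measure greater than $\eta$.*

**Proof.** Give points and lines countably many measurable labels $a(x)$ and $b(y)$. Let $x\sim y$ be a relation on $Q\times Q$ that depends only on the labels.

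*Claim.* For each $\alpha>0$ there is $\gamma>0$ as follows. Suppose that related flags have measure at least $\alpha$ and related pairs have measure at most $\gamma$. Then, after possibly exchanging points and lines, there is a measurable map $x\mapsto x'$ such that the flags with $x\sim y$, $x'\sim y$ and $a(x')\ne a(x)$ have measure at least $\gamma$.

The claim implies the lemma. Restrict to sets on which $L$ and $L'$ have constant dimensions, and let $\sim$ be orthogonality on these sets. Replacing $L(x)$ by $L(x)+L(x')$ increases the dimension and creates no new orthogonal pairs. If the orthogonal pairs had small enough measure, this could be repeated more than $2D$ times.

To prove the claim, choose $\alpha\gg\gamma_1\gg\beta\gg\gamma_2\gg\gamma_3\gg\gamma$. A label of area at least $\beta$ is related to a set of area at most $\gamma/\beta$. We discard the related flags that involve such labels, losing measure at most $2\gamma/\beta^2$.

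Let $X_a$ be the set of points with label $a$. For $x\in X_a$, let $S(x)$ be the largest dyadic square $S\ni x$ with $|X_a\cap3S|\ge\beta|S|$, where $3S$ is the concentric square of triple side. It exists almost everywhere. Denote its side by $r(x)$. Maximality and the Hardy–Littlewood inequality give
$$|X_a\cap3S|<4\beta|S|,\qquad \sum_{(a,S)}|S|\le c/\beta,\tag{3}$$
where the sum is over the pairs $(a,S)$ that occur.

Define $r(y)$ for lines in the same way. By symmetry, we may keep flags of measure at least $\alpha/3$ with $r(x)\le r(y)$. Write $r=r(x)$, and let $I$ be the $u$-interval of $S(x)$. We discard three further kinds of flags.

- The points of $y$ above $I$ that are related to $y$ have length less than $2\gamma_1r$. Taking maximal dyadic intervals on each line bounds the loss by $2\gamma_1$.
- The points of $y$ above $I$ with label $a(x)$ have length more than $\gamma_1r$. For fixed $x$, split the line at horizontal distance $\sqrt\beta r$ from $x$. The Jacobian and (3) show that this length has integral at most $6\sqrt\beta r$ over $\theta$. The loss is at most $6\sqrt\beta/\gamma_1$.
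- The label $b(y)$ has density less than $\gamma_2$ in $\{\theta\}\times J$, where $J\ni t$ is the dyadic interval of length $r$. Since $r\le r(y)$, maximal intervals and (3) for lines bound the loss by $c\gamma_2/\beta$.

Call a line *rich* for $(a,S)$ if it is related to points of its own, lying in $3S$ and with labels other than $a$, of length at least $\gamma_1r$. Every remaining flag has a rich line.

Let $W$ be the set of $t'\in J$ for which $(\theta,t')$ is rich and has label $b(y)$. For fixed $(a,S,\theta)$, at most three intervals $J$ occur, and each has at most $1/\gamma_2$ remaining labels. By (3), the flags with $|W|<\gamma_3r$ have measure at most $c\gamma_3/(\beta\gamma_2)$. We discard these too.

Flags of measure at least $\alpha/4$ remain. Lines with the same label are related to the same points. So for each remaining flag, the set $\{x'\in3S:x'\sim y,\ a(x')\ne a(x)\}$ has area at least $\gamma_1\gamma_3r^2$. Averaging over the relative position of $x'$ in $3S(x)$ proves the claim. ∎

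### 4.2 Measurable Values

In this subsection, $\mathbb F$ is either $\mathbb R$ or a complete separable field with an ultrametric absolute value. The passage from measurability to smoothness follows a theme from the theory of functional equations (Járai, 2005). Here the equations hold only on a set of positive measure.

A real function is *Lusin smooth* if, for every $m$, almost all of its domain is covered by countably many sets on each of which it agrees with a $C^m$ function. This class is closed under rational operations and approximate partial derivatives, and these derivatives commute. A function is *stationary* if its approximate derivative in the second coordinate vanishes almost everywhere. Both notions apply to subspaces through Grassmannian charts.

A *system* consists of measurable subspaces $U(x)$ and $V(y)\ne0$ of $\mathbb F^D$, of constant dimensions, that are orthogonal on a set $\mathcal E$ of flags of positive measure. It is *closed* if
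$$U(x)=\bigcap_{i\le D}V(y_i)^\perp,\qquad V(y)=\bigcap_{j\le D}U(x_j)^\perp\tag{4}$$
for almost all choices with $(x,y_i)\in\mathcal E$ and $(x_j,y)\in\mathcal E$, respectively.

Every system can be enlarged to a closed one on a smaller $\mathcal E$. Suppose, for example, that the first identity fails on a set of positive measure. Then for some $j<D$, on a set of positive measure, the first $j$ intersections give a space larger than $U(x)$ which the next intersection leaves unchanged. Fix the first $j$ slopes by Fubini's theorem and replace $U(x)$ by this space. Dimensions increase, so the procedure stops.

**Lemma 2.** *For every closed system there is a set $X'$ of points of positive measure, each lying on a positive measure of flags of $\mathcal E$, with the following properties.*

1. *If $\mathbb F=\mathbb R$, then $U$ is Lusin smooth on each vertical section of $X'$.*
2. *If $\mathbb F$ is ultrametric, or if $\mathbb F=\mathbb R$ and $U$ is stationary, then some fixed nonzero vector is orthogonal to $U(x)$ on a subset of $X'$ of positive measure.*

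**Proof.** *Step 1: trees.* Shrink $\mathcal E$ so that $U$ lies in one chart, with coordinate vector $a(x)$. Extend $a$ by zero. By (2), we may assume that the flags of $\mathcal E$ have points in $Q$ and bounded slopes, and that all pairs of points of $Q$, outside a set of measure $10^{-3}$, form flags of $\mathcal E$ with the line joining them.

A *tree* with root $x$ is specified by slopes $\theta_i$ and abscissae $u_{ij}$, for $i,j\le D$. Its leaf $x_{ij}$ is the point above $u_{ij}$ on the line through $x$ of slope $\theta_i$. Call the tree *valid* if all its flags lie in $\mathcal E$ and satisfy (4). Cramer's rule then gives
$$a(x)=\Phi\big((a(x_{ij}))_{ij}\big).\tag{5}$$
Here $\Phi$ is one of finitely many rational maps, and any of them whose chosen minors are nonzero may be used. Moving the root by $v$, with the parameters fixed, moves $x_{ij}$ vertically by $\ell_i(v)=v_2-\theta_iv_1$.

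Outside a set of measure $0.01$, a point $x$ is joined as above to at least $0.9$ of $Q$. For such $x$ and any $Z\subset Q$ with $|Z|\ge1/2$, the valid trees with all leaves in $Z$ have measure bounded below. This follows from the Jacobian formula and Hölder's inequality.

By Lusin's theorem, choose a compact set $\mathcal T$ of valid trees on which the leaf values are continuous. Then choose a compact set $X'$ with $|X'|\ge0.9$ such that:

- $a$ is continuous on $X'$;
- the section $\mathcal T_x$ depends continuously in measure on $x\in X'$;
- for $x\in X'$ and $|Z|\ge1/2$, the trees in $\mathcal T_x$ with all leaves in $Z$ have measure bounded below.

By compactness, nearby trees of $\mathcal T$ satisfy (5) with the same $\Phi$, and the Taylor expansions of $\Phi$ hold with uniform bounds.

*Step 2: transfer of difference bounds.* For $\tau=(\tau_1,\dots,\tau_m)$, let $\Delta_\tau$ be the product of the vertical difference operators with steps $\tau_l$. Call $x$ *admissible* if all points occurring in $\Delta_\tau a(x)$ lie in $X'$. Put
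$$\omega_m(\rho)=\sup\{|\Delta_\tau a(x)|:x\text{ admissible},\ |\tau_l|\le\rho\}.$$
As $\rho\to0$, we have $\omega_1(\rho)\to0$, and the admissible points fill all but $o(1)$ of $X'$.

Suppose that $|\Delta_\tau a|\le\beta$ on a set $Z$ of admissible points with $|Z|\ge1/2$. For small $\rho$, every admissible $x$ has a tree with leaves in $Z$ that stays in $\mathcal T$ under the $2^m$ shifts. When $m=1$, equation (5) therefore gives
$$|\Delta_\tau a(x)|\le c\beta\quad\text{for every admissible }x.\tag{6}$$
For an integer $J$, a difference with step $J\tau$ is a sum of $J$ differences with step $\tau$. Hence
$$\omega_1(J\rho)\le cJ\omega_1(\rho)\tag{7}$$
for all sufficiently small $\rho$, with $c$ independent of $J$.

*Step 3: the real case.* We prove by induction on $m$ that $\omega_m(\rho)=O(\rho^{m-\epsilon})$ for every $\epsilon>0$. Write $e$ for any quantity that is $o(\omega_m(\rho))+O(\rho^{m-\epsilon})$. Expand $\Phi$ to order $m$ and apply the product rule for differences. For the shifted trees just described, this gives
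$$\Delta_\tau a(x)=\sum_{ij}\partial_{ij}\Phi\cdot\Delta_\tau a(x_{ij})+e.\tag{8}$$
Indeed, a nonlinear term either contains an $m$th difference times a factor tending to zero, or is covered by the induction hypothesis. Thus (6) holds for order $m$ with $c\beta+e$ on the right.

Let $\zeta=\Delta_\tau a$ at admissible points and $\zeta=0$ elsewhere. Average (8) over the trees of $\mathcal T_x$ with leaves in $X'$. Those to which (8) does not apply have total measure $o(1)$. Given the root, each leaf has a density. So there is an integrable kernel $G$, independent of $\tau$, with
$$\Big\|\zeta-\int G(\cdot,x')\zeta(x')\,dx'\Big\|_{L^1}=e.$$
Translation of $G$ is continuous in $L^1$. Therefore $\|\zeta(\cdot+h)-\zeta\|_{L^1}=e$ for $h=O(\rho)$.

Now $\Delta_{J\tau}a$ is a sum of $J^m$ translates of $\Delta_\tau a$. It follows that $|\zeta|\le J^{-m}\omega_m(J\rho)+e$ on admissible points of measure at least $1/2$. Transferring this bound and absorbing the $o(\omega_m(\rho))$ term gives
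$$\omega_m(\rho)\le cJ^{-m}\omega_m(J\rho)+O(\rho^{m-\epsilon}).$$
Choosing $J$ with $cJ^{-\epsilon}\le1/2$ completes the induction. Part 1 now follows from Lemma 6 in the Appendix.

Suppose also that $U$ is stationary. By part 1, for small scalar steps $\tau$ we have $|\Delta_\tau a|\le|\tau|^{3/2}$ on all but $o(1)$ of $X'$. Then (6) gives $\omega_1(\rho)=O(\rho^{3/2})$. Iterating (7) with a large $J$ forces $\omega_1(\rho)=0$ for small $\rho$.

*Step 4: the ultrametric case.* We show again that $\omega_1$ vanishes for small $\rho$. Suppose that it does not.

For almost every $x\in X'$, choose two trees in $\mathcal T_x$ with leaves in $X'$ and with $2D$ distinct slopes. By Fubini's theorem, we may require $x$ to be a density point of the roots in $X'$ for which the same two trees have these properties.

Put $\beta=c\,\omega_1(c\rho)^2$. The ball of radius $\beta$ is an additive subgroup. Linearizing (5) for the two trees gives measurable functions $g_i$ such that, modulo this ball,
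$$a(x+v)-a(x)\equiv\sum_{i\le D}g_i(\ell_i(v))\equiv\sum_{i>D}g_i(\ell_i(v))\tag{9}$$
for all but a fraction $o(1)$ of the $v$ with $|v|\le2\rho$.

Let $v$ be uniform on the disc of radius $\rho$, and let $|w|\le\rho$. Let $E_i$ be the event that $g_i(\ell_i(v+w))\not\equiv g_i(\ell_i(v))$, and put $\pi(w)=\max_i\Pr(E_i)$. By (9), exactly one of these events occurs only with probability $o(1)$.

After scaling to the unit disc, $E_i$ has the form $\{\ell_i(v)\in S_i\}$ with $|S_i|\le c\Pr(E_i)^{2/3}$. The directions are distinct, so $\Pr(E_i\cap E_j)\le c_x|S_i||S_j|$ for $i\ne j$. Hence
$$\pi(w)\le c_x\pi(w)^{4/3}+o(1).$$
Modulo the ball, each $g_i$ is countably valued, so $\pi$ is continuous in $w$. Since $\pi(0)=0$, we conclude that $\pi(w)=o(1)$ uniformly for $|w|\le\rho$.

Integrate over $x$. For each $|\tau|\le\rho$, we obtain $|\Delta_\tau a|\le\beta$ on admissible points of measure at least $1/2$. By (6) and (7), $\omega_1(\rho)\le c\,\omega_1(\rho)^2$. This is impossible for small $\rho$.

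*Step 5.* In both cases of part 2, $U$ is unchanged by small vertical shifts within $X'$. Take a line $y$ that forms flags of $\mathcal E$ with a positive length of vertical density points of $X'$. Then $V(y)$ is orthogonal to $U$ on a set of positive area. ∎

The next lemma turns relations along lines into a relation in the plane. For smooth maps and local hypersurfaces, related algebraicity statements are due to Timorin (2012) and Wood (1984).

**Lemma 3.** *Let $L(x)$ and $L'(y)\ne0$ be measurable subspaces of $\mathbb F^D$ that are orthogonal on a set of flags of positive measure. Then $f(x)\perp L(x)$ on a set of positive measure for some nonzero $f$. Here $f$ is a constant vector if $\mathbb F$ is ultrametric, and $f\in\mathbb R[u,s]^D$ if $\mathbb F=\mathbb R$.*

**Proof.** Enlarge $(L,L')$ to a closed system $(U,V)$. The ultrametric case follows from Lemma 2.

Let $\mathbb F=\mathbb R$, and fix the abscissae $u_j$ in the second identity of (4). On a set of lines of positive measure, $V(y)$ is then rational in the values $a(u_j,u_j\theta-t)$ at points of $X'$. So it has a Lusin smooth basis. We shrink this set of lines as needed below.

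The operator $\nabla=\partial_\theta+u\partial_t$ differentiates along the lines through a fixed point. Suppose that a vector of polynomials in $u$, with Lusin smooth coefficients in $y$, is orthogonal to $U(x)$ almost everywhere on $\mathcal E$. Differentiating at density points shows that its image under $\nabla$ has the same property.

Consider the $\mathbb R(u)$-span of the basis of $V(y)$ and all its iterated $\nabla$-derivatives. We may assume that its rank, its pivot columns and the degrees in its reduced echelon basis are constant. Let $R(u;y)$ be a row of this basis. The vector $\nabla R$ lies in the span and has zero pivot entries, so $\nabla R=0$.

Expand $R=\sum_{j\ge-j_0}R_j(y)u^{-j}$ at infinity. Comparing coefficients gives
$$\partial_tR_{-j_0}=0,\qquad \partial_tR_{j+1}=-\partial_\theta R_j.$$
Thus $\partial_t^{j+j_0+1}R_j=0$, and each $R_j$ is a polynomial in $t$ with stationary coefficients.

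The numerator and monic denominator of a rational function of given degrees are rational in finitely many of its Laurent coefficients. Clear the denominators of $R$ and substitute $t=u\theta-s$. This produces a nonzero vector $F_y\in\mathbb R[u,s]^D$ of bounded degree, with stationary coefficients, such that $F_y(x)\perp L(x)$ on a set of flags of positive measure.

In other words, the coefficient vector of $F_y$ is orthogonal to $\widetilde L(x)=L(x)\otimes(u^is^j)_{ij}$. Enlarge this new system, first only on the side of points, until the first identity of (4) holds. Fixing generic slopes in that identity shows that the point subspaces are stationary, after shrinking $\mathcal E$. All later enlargements are built from stationary subspaces and are again stationary.

Part 2 of Lemma 2 now gives a fixed nonzero vector orthogonal to $\widetilde L(x)$ on a set of positive measure. Its entries are the coefficients of $f$. ∎

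## 5 From Finite Representations to Algebraic Relations

Features on finer and finer sets of inputs need not have a useful limit. Their information may lie in vanishingly small differences or in enormous ratios. This section shows that such degenerate encodings cannot decide halfplanes.

All limits in $n$ are taken along a fixed nonprincipal ultrafilter. A *piece* is a sequence $A=(A_n)$ of measurable subsets of $Q$ with $\lim|A_n|>0$. Let $d_A$ be the weak limit of the indicators, and put $[A]=\{d_A>0\}$. A piece $A$ of points and a piece $B$ of lines *touch* if the flags in $[A]\times[B]$ have positive measure.

"Almost all" of a piece means all but sets whose measures tend to zero. We often omit the index $n$. Vectors and subspaces attached to a piece may depend on $n$.

If every subpiece of $A$ contains a piece with a given property, then $A$ can be exhausted by countably many disjoint such pieces, whose densities sum to $d_A$. To see this, take a maximal disjoint family. If some measure were missing, deleting a slowly growing number of its members would leave a further piece.

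### 5.1 A Dichotomy for One Threshold

**Lemma 4.** *Let $A$ and $B$ touch. Let $\phi_n:A_n\to\mathbb R^D$ and $\psi_n:B_n\to\mathbb R^D$ be measurable, with $P_n(x,y)=\phi_n(x)\cdot\psi_n(y)$ nowhere zero. Then one of the following holds.*

**(a)** *The sign of $P$ is constant on almost all of $A'\times B'$, for some touching subpieces $A'$ and $B'$.*

**(b)** *There are a subpiece $A'$, linear maps $T_n:\mathbb R^D\to\mathbb R^r$ and a nonzero $f\in\mathbb R[u,s]^r$ as follows. Put $\xi_n=T_n\phi_n/|T_n\phi_n|$. Under the limit law of $(x,\xi_n(x))$ on $A'$, we have $f(x)\cdot\xi=0$ almost surely, and $\xi$ gives zero mass to every fixed hyperplane.*

**Proof.** Suppose that (a) fails.

*Step 1: minimal rank.* Choose $r$ minimal such that, on almost all of a product of touching subpieces, $P$ has the sign of $T_n\phi_n\cdot\psi'_n$ for some linear $T_n$ and measurable $\psi'_n$ with values in $\mathbb R^r$. Rename these objects $A,B,\phi,\psi,P$, and scale the vectors to unit length.

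A *renormalization* applies invertible matrices to $\phi$, applies their inverse transposes to $\psi$, and rescales to unit length. It preserves signs. In every normalization we have:

**(M)** If $A'$ and $B'$ touch, and $\phi$ on $A'$ or $\psi$ on $B'$ is within $\delta_n$ of a hyperplane, then $|P|\le\delta_n$ on a part of $A'\times B'$ of positive limit measure.

Otherwise, projection onto the hyperplane would preserve almost all signs and reduce $r$.

Next we make the flags connected. Discard the points and lines that lie on a null set of flags in $[A]\times[B]$. Consider the sets $S\subset[A]$ for which some $T$ satisfies $1_S(x)=1_T(y)$ on almost all these flags. They form a $\sigma$-algebra. The pairs of points joined by a line of $[B]$ have positive measure, and each such $S$ separates almost none of them. So the $\sigma$-algebra has an atom. Intersect $A$ and $B$ with this atom and its set $T$.

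Call $\phi$ *$\delta$-spread* on a piece if on no subpiece is it within $o(\delta_n)$ of a hyperplane. Use the same term for $\psi$. Then we have:

**(S)** If $\phi$ is $\delta$-spread on a subpiece $A'$, it is $\delta$-spread on $A$. Consequently $|P|>\delta'$ on almost all of $A\times B$ whenever $\delta'=o(\delta)$.

Indeed, the hypothesis gives $|P|>\delta'$ on almost all of $A'\times B$. By (M), $\psi$ is $\delta$-spread on the part of $B$ whose lines meet $[A']$ in positive length. The same argument passes from lines to points. Spreading is preserved under countable unions of fixed sets. The largest sets $S,T$ for which it holds on $A\cap S$ and $B\cap T$ therefore satisfy $1_S(x)=1_T(y)$ on almost all flags. Connectedness proves (S).

*Step 2: a scale at which nothing degenerates.* Let $\eta$ be given by Lemma 1 for dimension $r$ and the measure of the flags in $[A]\times[B]$. Choose $\eta'>0$ so that $d_Ad_B$ has integral greater than $\eta'$ over every subset of $[A]\times[B]$ of measure greater than $\eta$.

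Choose a normalization and $\kappa_n\ge1$ with
$$\big|\{(x,y)\in A_n\times B_n:|P_n|<e^{-\kappa_n}\}\big|\le\eta',\tag{10}$$
where $\kappa_n$ is within $1$ of the infimum over all normalizations.

For a real sequence, put $\|a\|=\lim|a_n|^{1/\kappa_n}$, and call it *negligible* if $\|a\|=0$. Sequences of finite norm, modulo negligible ones, form a complete valued field $\mathbb F$. It is $\mathbb R$ if $\kappa_n$ has a finite limit. Otherwise it is ultrametric, and is Robinson's asymptotic field (Lightstone and Robinson, 1975). A sequence of subspaces defines a subspace of $\mathbb F^r$ through orthonormal bases. We claim:

**(N)** On no subpiece is $\phi$ within negligible distance of a hyperplane.

Suppose that (N) fails. By (S), it then fails inside every subpiece of $A$.

Call a piece *minimal* if its vectors are within negligible distance of a subspace and no subpiece admits a subspace of smaller dimension. Exhaust $A$ and $B$ by minimal pieces $A'$ and $B'$, with subspaces $L_{A'}$ and $L_{B'}$. Every $L_{A'}$ is proper.

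Suppose that $L_{A'}$ and $L_{B'}$ are not orthogonal over $\mathbb F$. Let $\delta>0$ be negligible and larger than the two distances. Take a unit vector $v\in L_{A'}$ whose projection onto $L_{B'}$ is not negligible. Minimality of $B'$ gives $|v\cdot\psi(y)|>\sqrt\delta$ for almost all $y\in B'$.

For such $y$, the inequality $|P(x,y)|\le\delta$ puts $\phi(x)$ within $O(\sqrt\delta)$ of a hyperplane of $L_{A'}$. By minimality of $A'$, these $x$ have measure tending to zero, uniformly in $y$. By (M), the pieces $A'$ and $B'$ do not touch.

Now put
$$L(x)=\sum_{A':\,x\in[A']}L_{A'},\qquad L'(y)=\sum_{B':\,y\in[B']}L_{B'}.$$
These families are countably valued and orthogonal on almost all flags in $[A]\times[B]$. By Lemma 1, the products $A'\times B'$ with orthogonal subspaces have total limit measure greater than $\eta'$. On each of them $P$ is negligible. This contradicts (10) and proves (N).

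*Step 3: the scale is bounded.* Suppose that $\kappa_n\to\infty$, and put $\varepsilon=e^{-\kappa_n/2}$. For an integer $m\ge1$ and a subpiece $A'$, let
$$\Sigma_{A'}=\int_{A'_n}\phi\phi^\top dx+\varepsilon^{2m}I,\qquad M_{A'}=\Sigma_{A'}^{1/2}.$$
Define the same objects for subpieces of $B$.

Call a piece *$m$-uniform* if no subpiece has determinant at most $\varepsilon\det\Sigma_{A'}$. All determinants lie between $\varepsilon^{2mr}$ and $2^r$, so every piece contains an $m$-uniform piece. On almost all of such a piece, uniformly in the vector $g$,
$$(g\cdot\phi)^2+\varepsilon^{2m}|g|^2\ge\varepsilon\,g^\top\Sigma_{A'}g.\tag{11}$$
Indeed, a subpiece violating (11) would reduce the determinant by the factor $\varepsilon$.

For an $m$-uniform $A'$, the least eigenvalue of $\Sigma_{A'}$ is below $\varepsilon^{2m-2}$. Suppose otherwise, and renormalize by $M_{A'}^{-1}$. Markov's inequality gives $|M_{A'}^{-1}\phi|^2\le1/\varepsilon$ on almost all of $A'$. By (11), the new $\phi$ is $\varepsilon$-spread on $A'$. By (S), the new $P$ satisfies $|P|>\varepsilon^{3/2}=e^{-3\kappa_n/4}$ on almost all of $A\times B$. This contradicts the choice of $\kappa_n$.

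Thus $\phi$ is within $\varepsilon^{m-2}$ of a hyperplane on almost all of $A'$. If $B'$ is also $m$-uniform, two applications of (11) give
$$P^2\ge\varepsilon^2|M_{B'}M_{A'}|^2-O(\varepsilon^{2m})$$
on almost all of $A'\times B'$. When the two pieces touch, (M) yields
$$|M_{B'}M_{A'}|=O(\varepsilon^{m-3}).\tag{12}$$

Take nested exhaustions of $A$ and $B$ by $m$-uniform pieces, for $m=1,2,\dots$. Let $\mathbb F_0$ be the closed subfield generated by the entries of all their matrices $M$. It is separable. On $\mathbb F_0^r$, with the maximum norm, define the seminorm
$$\|g\|_x=\lim_{m\to\infty}\ \sup\{\|M_{A'}g\|:A'\text{ at level }m,\ x\in[A']\}.$$
The limit is decreasing. Let $L(x)$ be the annihilator of the kernel of this seminorm. Define $\|\cdot\|_y$ and $L'(y)$ in the same way.

These subspaces are measurable, because the seminorms are measurable in $x$ or $y$ and continuous on a Polish space. Also $L'(y)\ne0$, because each $M_{B'}$ has an entry of norm $1$.

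Let $v\in L(x)$ and $w\in L'(y)$. All norms on a finite-dimensional space over a complete field are equivalent. Hence $\|g\cdot v\|\le c\|g\|_x$ and $\|g\cdot w\|\le c\|g\|_y$ for all $g$. Apply the first inequality to $w$, and the second to the rows of $M_{A'}$. For every $m$,
$$\|v\cdot w\|\le c\sup_{A'}\|M_{A'}w\|\le c^2\sup_{A',B'}\|M_{B'}M_{A'}\|,$$
where the pieces are at level $m$, with $x\in[A']$ and $y\in[B']$. For almost every flag, all these pairs touch. By (12), $L(x)\perp L'(y)$.

Lemma 3 gives a vector $g\ne0$ with $\|g\|_x=0$ on a set of positive measure. For every $\delta>0$, the pieces with $\|M_{A'}g\|<\delta$ at a sufficiently high level then have total measure bounded below, independently of $\delta$. On almost all of each such piece, $|g\cdot\phi|\le(2\delta)^{\kappa_n}$. Letting $\delta\to0$ slowly contradicts (N).

*Step 4: the real limit.* We now know that $\kappa_n$ has a finite limit, so "negligible" means "tending to zero". By (N), the limit law of $\phi_n$ gives zero mass to every hyperplane.

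Disintegrate the limit laws of $(x,\phi_n(x))$ and $(y,\psi_n(y))$. Let $L(x)$ and $L'(y)$ be the spans of the conditional supports. They are orthogonal on almost all flags. Otherwise, restricting $\phi$ and $\psi$ to two small balls would give touching subpieces as in (a).

Lemma 3 gives a nonzero polynomial vector $f$ with $f(x)\perp L(x)$ on a subset of $[A]$ of positive measure. Intersecting $A$ with this set proves (b). ∎

### 5.2 Proof of Theorem 1

Fix a head with $p$ features. Restrict to a closed disc in $O$, and to bounded open subsets of the $\mathcal L_i$ that cover its images. After dilations of the form (2), all points and lines lie in $Q$.

Apply Definition 1 to finite $1/n$-nets of the inputs and of the lines. Extend the features $\phi_n$ and the parameters by nearest neighbors. For each $i$, the head then returns $\operatorname{sgn}z(\Theta_i(x),y)$ outside a set whose measure tends to zero.

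The head is determined by finitely many strict polynomial inequalities. Each polynomial is an inner product between a vector of monomials in $\phi_n(x)$ and a vector depending on $y$. It takes finitely many values for each $n$. Subtracting a small positive constant makes it nowhere zero without changing the inequality.

Fix $i$ and any piece of inputs. Its image under $\Theta_i$ touches $\mathcal L_i$. Apply Lemma 4 to the polynomials one after another. If (a) always occurred, $\operatorname{sgn}z$ would be constant on almost all of a product of touching pieces. This is impossible, since small vertical shifts of their flags give both signs on sets of positive measure. So (b) occurs.

Property (b) is inherited by subpieces. Treating $i=1,\dots,N$ in turn therefore gives one joint limit law of $(x,\xi_1,\dots,\xi_N)$. Under it, $x$ is absolutely continuous, no $\xi_i$ gives mass to a hyperplane, and
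$$f_i(\Theta_i(x))\cdot\xi_i=0\tag{13}$$
for nonzero polynomial vectors $f_i$.

Consider polynomials in all coordinates of the $\Theta_i(x)$ and the $\xi_i$. By the Hilbert basis theorem, there is an event of positive probability for which the ideal of polynomials vanishing almost surely on it is maximal among such ideals. On this event, each polynomial vanishes almost surely or almost never. The coordinates therefore generate a field. Let $F$ be the subfield generated over $\mathbb R$ by the ratios of coordinates within each $\xi_i$.

The transcendence degree of $F$ is at most $p$. Before the limit, each ratio is a rational function of bounded degree in the $p$ features. Any $p+1$ of them satisfy a nonzero polynomial relation of bounded degree, because $(j+1)^{p+1}$ monomials fall into a space of dimension $O(j^p)$ after denominators are cleared. Normalize the coefficients of this relation and pass to the limit.

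The two coordinates of $\Theta_i(x)$ are algebraically dependent over $F$. Otherwise (13) would hold coefficient by coefficient, and $\xi_i$ would lie in a fixed hyperplane. Adjoining all the $\Theta_i(x)$ to $F$ thus gives transcendence degree at most $p+N$.

On the other hand, their $2N$ coordinates are analytic and algebraically independent, so they remain independent on every set of positive measure. Hence $2N\le p+N$. ∎

## 6 Conclusion

In the Gaussian model, multicategory costs fall into two kinds. Costs that depend only on the true class shift the intercepts of a linear rule. All other costs produce Bayes rules that no fixed number of features and no fixed semialgebraic head can reproduce. For these costs, even a Fisher-consistent loss needs a model that grows, or one that contains a transcendental operation such as the softmax.

The result concerns exact representation and does not preclude good approximation. Its proof uses compactness, so it gives no rate at which the model must grow with the number of inputs. Finding this rate, and extending Theorem 2 to other links such as the probit, remain open.

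## 7 Appendix

We use the following one-dimensional case of a theorem of Liu and Tai (1994).

**Lemma 5.** *Let $g$ be measurable on a measurable set $Z\subset\mathbb R$. Suppose that for almost every $s_0\in Z$ there is a polynomial $q$ with $g(s)-q(s)=o(|s-s_0|^m)$ as $s\to s_0$ in $Z$. Then $g$ agrees with a $C^m$ function outside a set of arbitrarily small measure.*

The next lemma uses the stability argument of Hyers (1941).

**Lemma 6.** *Let $g$ be continuous on a compact set $Z\subset\mathbb R$. Suppose that for every $m$, its $m$th mixed differences with steps at most $\rho$ and all points in $Z$ are $O(\rho^{m-1/2})$. Then $g$ is Lusin smooth.*

**Proof.** Fix $m$ and a density point $s_0$ of $Z$. Let $I$ be the interval of radius $10m\rho$ about $s_0$, and put $\beta=\rho^{m-1/2}$. Suppose that all $(j+1)$th differences in $Z\cap I$ with steps at most $\rho$ are $O(\beta)$.

For small $\rho$ and any $\tau\in[-\rho,\rho]^j$, nearly all possible base points in $I$ give a $j$th difference whose points lie in $Z$. Any two such base points are joined by a bounded chain of them with steps at most $\rho$. So $\Delta_\tau g$ is within $O(\beta)$ of a bounded function $h(\tau)$, which is additive in each variable up to $O(\beta)$.

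A bounded function on $[-\rho,\rho]$ that is additive up to $O(\beta)$ is within $O(\beta)$ of a linear function. To see this, subtract the linear function that agrees with it at $\rho$, and double the argument modulo $\rho$. Hence $h(\tau)=b\tau_1\cdots\tau_j+O(\beta)$ for some $b$. Subtracting $b(s-s_0)^j/j!$ from $g$ makes all $j$th differences $O(\beta)$.

Descending from $j=m-1$ to $j=0$ gives a polynomial of degree less than $m$ that is within $O(\beta)$ of $g$ on $Z\cap I$. The $j$th coefficients at scales $\rho$ and $\rho/2$ differ by $O(\rho^{m-j-1/2})$, so they converge. The limit polynomial approximates $g$ on $Z$ with error $O(|s-s_0|^{m-1/2})$. Lemma 5 now applies with order $m-1$, and $m$ is arbitrary. ∎
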